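\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\So}{\mathcal{S}_o}
\newcommand{\sD}{\delta_{\mathrm{S}}}
\newcommand{\rt}{\widetilde{r}_t}
\newcommand{\ut}{\widetilde{u}_t}
\newcommand{\ind}{\mathds{1}}

\title{A Short Proof of Uniform Optimality in\\ Parallel Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

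\begin{abstract}
This paper revisits the monitoring of parallel data streams that change at separate random times and can be switched off, irreversibly, as data arrive. Lu, Chen and Li showed that, for monotone risk and utility measures, a rule that ranks the streams by posterior probability maximizes the expected utility at all times simultaneously, subject to a bound on the risk. Their proof uses monotone coupling on a space of vectors of varying dimension. We give a short, self-contained proof under the same assumptions. It has two ingredients. First, selecting streams preserves the class of symmetric decreasing functions of the posterior vector. Second, averaging over the next observations preserves the same class. The theorem then follows by a one-line induction on time, without any coupling or switching between decision rules.
\end{abstract}

\section{Introduction}

The goal of sequential change detection is to react quickly when the law of incoming data shifts. For one stream, the theory goes back to Page \cite{page} and, in the Bayesian case, to Shiryaev \cite{shiryaev}. Much recent work treats many streams at once; see \cite{halme} for a survey. In the parallel version of the problem, the streams change at different times and errors are measured over the whole collection \cite{czp,cl,lcl,dr}.

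Exact optimality is delicate in this setting, because discarding a stream also discards its future data. Chen and Li \cite{cl} proved that a myopic ranking rule is nevertheless optimal at every time, for a geometric prior, time-invariant densities and the local false non-discovery rate. Lu, Chen and Li \cite[Theorem~3]{lcl} extended this uniform optimality to arbitrary priors, time-varying densities and general monotone performance measures. Their theorem is the subject of this paper.

The only earlier proof of it that we know is the one in \cite{lcl}. It uses thirteen lemmas, several of which rest on further lemmas from \cite{cl}. It also uses Strassen's coupling theorem \cite{strassen} and a comparison theorem for Markov kernels on partially ordered Polish spaces \cite{kko}. These tools serve to compare hybrid decisions that switch to the ranking rule at different times.

The proof given here makes three simplifications.
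\begin{itemize}
\item We assign the value $\infty$ to a deactivated stream and let the streams keep their labels. The state then has a fixed dimension, its order is the coordinatewise one, and its transition kernel is a product. Monotonicity of this kernel reduces to one integral inequality for a single stream.
\item We describe the ranking rule by one maximum formula (Lemma~\ref{lem:select}), which yields both its one-step optimality and its monotonicity.
\item We prove optimality for all monotone utilities together. This stronger statement passes directly from time $t-1$ to time $t$, so couplings and hybrid decisions are not needed.
\end{itemize}

The insight that the theorem depends on the monotonicity of selection and of posterior updating is due to \cite{cl,lcl}, and on sorted vectors our order is theirs. Propagating a class of monotone functions through time is a standard method in dynamic programming \cite{albright,smith}. Monotone comparison of rank-based selection, and the placement of particles at infinity, are familiar from branching-selection particle systems \cite{bg,gs}. Our single-stream inequality is a form of the known fact that the posterior probability of an event is stochastically larger when the event is true; see \cite{hr}. The contribution is the short argument that combines these ideas. No result of the cited works is assumed in it.

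Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:method} recalls the procedure. The theorem is stated in Section~\ref{sec:theory}, and Section~\ref{sec:conc} concludes. The Appendix contains complete proofs.

\section{Problem Setup}\label{sec:setup}

We follow the formulation of \cite{lcl}. The words ``increasing'' and ``decreasing'' are always meant in the weak sense.

\subsection{Model Assumptions}

The streams are indexed by $\langle K\rangle=\{1,\dots,K\}$. Their change points $\tau_1,\dots,\tau_K$ are i.i.d.\ with an arbitrary law on $\{0,1,2,\dots\}\cup\{\infty\}$, and we put $\pi_s=\prob(\tau_k=s)$ and $\bar\pi_s=\prob(\tau_k\ge s)$. Conditionally on the change points, the variables $X_{k,t}$, for $k\in\langle K\rangle$ and $t\ge1$, are independent. The density of $X_{k,t}$ with respect to a baseline measure $\nu$ is $p_{k,t}$ if $t\le\tau_k$ and $q_{k,t}$ if $t>\tau_k$.

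\begin{assump}\label{a:iid}
The densities do not depend on the stream: $p_{k,t}=p_t$ and $q_{k,t}=q_t$.
\end{assump}

\subsection{Sequential Decisions}

A sequential decision $\delta$ specifies the sets of active streams $\langle K\rangle=S_1\supset S_2\supset\cdots$. Each $S_{t+1}$ must be measurable with respect to $\fil_t$, the $\sigma$-field generated by the sets $S_s$ and the observations $\{X_{k,s}\}_{k\in S_s}$ for $s\le t$.

\subsection{Performance Measures and Optimality Criterion}

Write $W_{k,t}=\prob(\tau_k<t\mid\fil_t)$. The risk and the utility at time $t$ are
\[
R_t=r_t(\{W_{k,t}\}_{k\in S_t},S_t,S_{t+1}),\qquad
U_t=u_t(\{W_{k,t}\}_{k\in S_t},S_t,S_{t+1}),
\]
for given functions $r_t$ and $u_t$. Fix $\alpha\in\RR$, and let $\DD_\alpha$ consist of the decisions with $R_t\le\alpha$ a.s.\ for every $t\ge1$.

\begin{assump}\label{a:reg}
Each $u_t$ is bounded. Whatever the values of the first two arguments of $r_t$, at least one of the choices $S_{t+1}=\varnothing$ and $S_{t+1}=S_t$ gives $r_t\le\alpha$.
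\end{assump}

\begin{definition}[Uniform optimality]
A decision $\delta^*\in\DD_\alpha$ is uniformly optimal if $\EE\, U_t(\delta)\le\EE\, U_t(\delta^*)$ for every $\delta\in\DD_\alpha$ and every $t\ge1$.
\end{definition}

\section{The Sequential Decision Procedure}\label{sec:method}

\subsection{Recursive Formula for the Posterior Probabilities}

Let $\rho_t=\pi_t/\bar\pi_t$, with $\rho_t=0$ if $\bar\pi_t=0$. For $w,a\in[0,1]$ define
\[
g_t(w)=\rho_t+(1-\rho_t)w,\qquad
m_{t,a}=aq_t+(1-a)p_t,\qquad
\phi_{t,a}=\frac{aq_t}{m_{t,a}},
\]
with $\phi_{t,a}=a$ wherever $m_{t,a}=0$. Shiryaev's recursion \cite{shiryaev} is
\begin{equation}\label{eq:rec}
V_{k,0}=0,\qquad A_{k,t}=g_{t-1}(V_{k,t-1}),\qquad V_{k,t}=\phi_{t,A_{k,t}}(X_{k,t}).
\end{equation}
We run it on every stream, active or not, so that $V_t=(V_{1,t},\dots,V_{K,t})$ does not depend on the decision. Let $\GG_t=\sigma(X_{k,s}:k\in\langle K\rangle,\ s\le t)$, with $\GG_0$ trivial. The following consequences of Bayes' rule are checked in Appendix~\ref{app:bayes}.

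\begin{prop}\label{prop:bayes}
Under Assumption~\ref{a:iid}, the following hold for each $t\ge1$.
\begin{enumerate}
\item[(i)] Given $\GG_{t-1}$, the variables $X_{k,t}$, $k\in\langle K\rangle$, are independent with densities $m_{t,A_{k,t}}$.
\item[(ii)] Under any decision, $S_t$ is $\GG_{t-1}$-measurable and $W_{k,t}=V_{k,t}$ a.s.\ on $\{k\in S_t\}$.
\end{enumerate}
\end{prop}

\subsection{The Ranking Rule}

The decision $\sD$ of \cite[Algorithms~3 and~4]{lcl} applies Algorithm~\ref{alg} at $t=1,2,\dots$. Assumption~\ref{a:reg} ensures that the constraint in step~3 can be met, so $\sD\in\DD_\alpha$.

\begin{algorithm}[H]
\caption{Selection of $S_{t+1}$ under $\sD$.}\label{alg}
\begin{algorithmic}[1]
\STATE List $S_t$ as $k_1,\dots,k_{|S_t|}$ in increasing order of $W_{k,t}$, breaking ties by index.
\STATE For $0\le n\le|S_t|$, let $\gamma_n$ and $\mu_n$ be the values that $R_t$ and $U_t$ would take if $S_{t+1}=\{k_1,\dots,k_n\}$.
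\STATE Let $n^*$ be the largest maximizer of $\mu_n$ over $\{n:\gamma_n\le\alpha\}$.
\STATE Set $S_{t+1}=\{k_1,\dots,k_{n^*}\}$, which is empty if $n^*=0$.
\end{algorithmic}
\end{algorithm}

\section{Uniform Optimality Results}\label{sec:theory}

For a vector $x$, let $[x]=(x_{(1)},x_{(2)},\dots)$ be its increasing rearrangement. Let $\So$ be the set of increasingly ordered vectors of length at most $K$ with entries in $[0,1]$, including the empty vector $\varnothing$.

\begin{definition}[Monotonicity on $\So$]
A function $f:\So\to\RR$ is entrywise increasing (decreasing) if it is increasing (decreasing) for the coordinatewise order on the vectors of each fixed length. It is appending increasing if $f(v_1,\dots,v_n)\le f(v_1,\dots,v_m)$ whenever $(v_1,\dots,v_m)\in\So$ and $0\le n\le m$.
\end{definition}

\begin{assump}\label{a:risk}
We have $r_t(\{w_k\}_{k\in S},S,S')=\rt([\{w_k\}_{k\in S'}])$, where $\rt:\So\to\RR$ is measurable, entrywise increasing and appending increasing.
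\end{assump}

\begin{assump}\label{a:util}
We have $u_t(\{w_k\}_{k\in S},S,S')=\ut([\{w_k\}_{k\in S'}])$, where $\ut:\So\to\RR$ is measurable, entrywise decreasing and appending increasing.
\end{assump}

Assumptions~\ref{a:iid}--\ref{a:util} are, in this order, Assumptions 5, 1, 3 and 4 of \cite{lcl}.

\begin{thm}[Lu, Chen and Li {\cite[Theorem~3]{lcl}}]\label{thm:main}
If Assumptions~\ref{a:iid}--\ref{a:util} hold, then $\sD$ is uniformly optimal.
\end{thm}

The proof is in Appendix~\ref{app:main}. Three additions can be read off from it. First, $U_t(\sD)$ stochastically dominates $U_t(\delta)$ for every $\delta\in\DD_\alpha$, as one sees by taking $f=\ind(\ut>c)$ in \eqref{eq:claim}. Second, the proof only needs $S_{t+1}$ to be $\GG_t$-measurable. Hence $\sD$ remains optimal against competitors who continue to observe deactivated streams. Third, appending monotonicity of the risk is used only to obtain $\rt(\varnothing)\le\alpha$, and can be replaced by that condition.

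\begin{example}[Performance measures from \cite{lcl}]
For $(v_1,\dots,v_n)\in\So$, the local false non-discovery rate $\sum_i v_i/(n\vee1)$, the local family-wise error rate $1-\prod_i(1-v_i)$ and the incremental average detection delay $\sum_i v_i$ satisfy Assumption~\ref{a:risk}. The incremental average run length $\sum_i\{1-g_t(v_i)\}$ satisfies Assumption~\ref{a:util}. With these choices, Assumption~\ref{a:reg} holds for all $\alpha\ge0$.
\end{example}

\section{Conclusions}\label{sec:conc}

The ranking rule maximizes every symmetric decreasing function of the retained posterior probabilities. Under this rule, the expected utility at any later time is itself such a function. This is why the best choice for the present is also the best choice for every future time. The same observation explains the hypotheses. Stream-dependent densities destroy the symmetry in Lemma~\ref{lem:observe}, and a risk that involves the discarded streams falls outside Lemma~\ref{lem:select}. For one such risk, the local false discovery rate, \cite[Counterexample~1]{lcl} gives a model with no uniformly optimal decision.

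\appendix
\bigskip
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Results in Section~\ref{sec:theory}}\label{app:main}

Appendix~\ref{app:class} introduces a class $\CC$ of functions that contains the utilities. Appendices~\ref{app:select} and~\ref{app:observe} show that $\CC$ is preserved by selection and by observation, and Appendix~\ref{app:thm} carries out the induction. Assumptions~\ref{a:iid}--\ref{a:util} are in force throughout.

\subsection{Symmetric decreasing functions}\label{app:class}

Let $I=[0,1]\cup\{\infty\}$, and order $I^K$ coordinatewise. Note that $x\le z$ implies $[x]\le[z]$. Define
\[
\CC=\{f:I^K\to\RR\ :\ f\text{ is bounded, measurable, symmetric and decreasing}\}.
\]
We regard $\rt$ and $\ut$ as symmetric functions on $I^K$ by applying them to the sorted finite entries. Then $\ut\in\CC$. Indeed, if $x\le z$ and $z$ has $n$ finite entries, then $x$ has $m\ge n$ finite entries, and Assumption~\ref{a:util} gives
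\[
\ut(z_{(1)},\dots,z_{(n)})\le\ut(x_{(1)},\dots,x_{(n)})\le\ut(x_{(1)},\dots,x_{(m)}).
\]

Let $x^S$ denote the vector $x$ with its entries outside $S$ replaced by $\infty$. For a given decision, the states just before and just after the selection at time $t$ are
\[
Y_t=V_t^{S_t},\qquad Z_t=V_t^{S_{t+1}}.
\]
Every decision has $Z_0=(0,\dots,0)$. For $t\ge1$, the inclusion $S_{t+1}\subset S_t$ and Proposition~\ref{prop:bayes}(ii) give
\begin{equation}\label{eq:state}
Z_t\ge Y_t,\qquad R_t=\rt(Z_t),\qquad U_t=\ut(Z_t)\qquad\text{a.s.}
\end{equation}
We write $Y_t^*$ and $Z_t^*$ for the states under $\sD$.

\subsection{Property of the selection step}\label{app:select}

For $x\in I^K$, let
\[
J_t(x)=(x_{(1)},\dots,x_{(n)},\infty,\dots,\infty),
\]
where $n$ is the largest integer such that $x_{(1)},\dots,x_{(n)}$ are finite and $\rt(x_{(1)},\dots,x_{(n)})\le\alpha$. The value $n=0$ always qualifies: appending monotonicity makes $\rt(\varnothing)$ the minimum of $\rt$, and this minimum is at most $\alpha$ by Assumption~\ref{a:reg}.

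In Algorithm~\ref{alg} we have $\mu_0\le\mu_1\le\cdots$ by Assumption~\ref{a:util}, so $n^*$ is simply the largest $n$ with $\gamma_n\le\alpha$. Therefore
\begin{equation}\label{eq:greedy}
[Z_t^*]=J_t(Y_t^*)\qquad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:select}
If $f\in\CC$, then $f\circ J_t\in\CC$ and, for all $x\in I^K$,
\begin{equation}\label{eq:max}
f(J_t(x))=\max\{f(z):\ z\in I^K,\ z\ge x,\ \rt(z)\le\alpha\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $z\ge x$ and $\rt(z)\le\alpha$, and let $z$ have $n$ finite entries. Then $x_{(i)}\le z_{(i)}<\infty$ for $i\le n$, so $\rt(x_{(1)},\dots,x_{(n)})\le\rt(z)\le\alpha$. Thus $J_t$ keeps at least $n$ entries of $x$, which gives $J_t(x)\le[z]$ and $f(z)\le f(J_t(x))$. Equality holds for the vector $z$ obtained from $x$ by raising to $\infty$ the entries that $J_t$ discards. This proves \eqref{eq:max}.

The function $f\circ J_t$ is bounded, measurable and symmetric by construction. It is decreasing because the set in \eqref{eq:max} shrinks as $x$ increases.
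\end{proof}

\subsection{Property of the observation step}\label{app:observe}

\begin{lemma}\label{lem:observe}
For each $f\in\CC$ and $t\ge1$ there is a function $P_tf\in\CC$, the same for all decisions, such that $\EE f(Y_t)=\EE\,(P_tf)(Z_{t-1})$.
\end{lemma}

\begin{proof}
Fix $t$ and omit it from $p_t$, $q_t$, $m_{t,a}$ and $\phi_{t,a}$. For $w\in[0,1]$, let $Q(w,\cdot)$ be the law of $\phi_a(X)$, where $a=g_{t-1}(w)$ and $X$ has density $m_a$. Let $Q(\infty,\cdot)$ be the point mass at $\infty$, and set
\[
(P_tf)(x)=\int f(y)\,Q(x_1,dy_1)\cdots Q(x_K,dy_K).
\]
By \eqref{eq:rec} and Proposition~\ref{prop:bayes}, $\EE(f(Y_t)\mid\GG_{t-1})=(P_tf)(Z_{t-1})$. The function $P_tf$ is bounded and measurable, and it is symmetric because all coordinates use the same kernel.

It remains to show that $P_tf$ decreases in each coordinate. After integrating out the other coordinates, it suffices to show that $\int h(y)\,Q(w,dy)$ decreases in $w$ for every bounded decreasing $h:I\to\RR$. At $w=\infty$ this integral is $h(\infty)=\min h$. Since $g_{t-1}$ is increasing, we need only prove that $\int h(\phi_a)\,m_a\,d\nu$ decreases in $a\in[0,1]$.

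Let $a\le b$. The identities
\[
\phi_b-\phi_a=\frac{(b-a)\,pq}{m_am_b},\qquad
\phi_a-a=\frac{a(1-a)(q-p)}{m_a}
\]
show that $\phi_a\le\phi_b$ and $(\phi_a-a)(q-p)\ge0$ pointwise. Both inequalities also hold where a denominator vanishes, since $\phi_0\equiv0$, $\phi_1\equiv1$, and $\phi_a=a$ where $p=q=0$. As $h$ is decreasing and $\int(q-p)\,d\nu=0$, we obtain
\begin{align*}
\int h(\phi_b)\,m_b\,d\nu-\int h(\phi_a)\,m_a\,d\nu
&\le\int h(\phi_a)\,(m_b-m_a)\,d\nu\\
&=(b-a)\int\{h(\phi_a)-h(a)\}\,(q-p)\,d\nu\ \le\ 0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Let $Y_t$ and $Z_t$ be the states under an arbitrary $\delta\in\DD_\alpha$. We show by induction on $t$ that
\begin{equation}\label{eq:claim}
\EE f(Z_t)\le\EE f(Z_t^*)\qquad\text{for all }f\in\CC.
\end{equation}
This holds at $t=0$ because $Z_0=Z_0^*$. For $t\ge1$ and $f\in\CC$, the two lemmas show that $F=P_t(f\circ J_t)$ belongs to $\CC$, and
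\[
\EE f(Z_t)\ \le\ \EE f(J_t(Y_t))\ =\ \EE F(Z_{t-1})\ \le\ \EE F(Z_{t-1}^*)\ =\ \EE f(J_t(Y_t^*))\ =\ \EE f(Z_t^*).
\]
The first inequality follows from \eqref{eq:max}, since $Z_t\ge Y_t$ and $\rt(Z_t)\le\alpha$ a.s. The second is the induction hypothesis. The first two equalities are Lemma~\ref{lem:observe}, and the last follows from \eqref{eq:greedy} and the symmetry of $f$.

Taking $f=\ut$ in \eqref{eq:claim} and using \eqref{eq:state} gives $\EE\, U_t(\delta)\le\EE\, U_t(\sD)$ for every $t\ge1$. Since $\sD\in\DD_\alpha$, the theorem follows.
\end{proof}

\section{Proof of Results in Section~\ref{sec:method}}\label{app:bayes}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
The $K$ families $(\tau_k,X_{k,1},X_{k,2},\dots)$ are independent. They remain independent given $\GG_{t-1}$, because this $\sigma$-field is generated by a separate function of each family. We identify the densities in (i) while proving by induction that
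\begin{equation}\label{eq:post}
V_{k,t}=\prob(\tau_k<t\mid\GG_t)\qquad\text{a.s.}
\end{equation}
The case $t=0$ is trivial, so assume \eqref{eq:post} at time $t-1$. The law of the observations up to time $t-1$ given $\tau_k=s$ is the same for all $s\ge t-1$. Hence $\prob(\tau_k=t-1\mid\GG_{t-1})=\rho_{t-1}(1-V_{k,t-1})$, and so $\prob(\tau_k<t\mid\GG_{t-1})=A_{k,t}$. Given $\GG_{t-1}$ and $\tau_k$, the density of $X_{k,t}$ is $q_t$ if $\tau_k<t$ and $p_t$ otherwise. Averaging over these two cases gives (i), and Bayes' rule gives \eqref{eq:post} at time $t$.

For (ii), note that $S_1$ is constant. If $S_1,\dots,S_t$ are $\GG_{t-1}$-measurable, then $\fil_t\subset\GG_t$, and so $S_{t+1}$ is $\GG_t$-measurable. This proves the first assertion by induction. A stream in $S_t$ has been observed at all times up to $t$, so $\ind(k\in S_t)V_{k,t}$ is $\fil_t$-measurable. By \eqref{eq:post} and the tower property,
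\[
\ind(k\in S_t)\,W_{k,t}=\EE\big(\ind(k\in S_t)\,V_{k,t}\mid\fil_t\big)=\ind(k\in S_t)\,V_{k,t}\qquad\text{a.s.}\qedhere
\]
\end{proof}

\end{document}
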